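# A Short Finite Time Analysis of the Pursuit Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of the finite time bound of Rajaraman and Sastry for the pursuit learning automaton. The proof uses a single nonnegative supermartingale. Whenever it is below one, the automaton pursues the optimal action, and its mean falls geometrically while all action probabilities stay bounded below. No estimate of how often an action is chosen is needed. The argument covers the continuous and discretized algorithms with a fixed learning parameter, and gives the original constants as well as smaller ones. The printed bound needs one correction, which we show to be unavoidable: the number of iterations must depend on the learning parameter actually used.**

## I. Introduction

A learning automaton tries to find the best of finitely many actions by observing random rewards. Under the pursuit algorithm, it records the average reward of each action and moves its action probabilities a small step toward the action whose average is largest. A finite time analysis says how small the step should be, and how long one must wait, for the optimal action to be chosen with high probability.

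Rajaraman and Sastry [1] gave explicit bounds for both quantities. They first show that each action is chosen many times, by estimating a binomial tail and solving a transcendental inequality. They next deduce that each reward estimate is accurate, and finally let the action probabilities converge. Martin and Tilak [2] pointed out a gap in this argument: accuracy is established at each fixed instant, but is needed at all later instants simultaneously. Their repair sums error probabilities over time. It requires a vanishing step size, since their series diverges for a fixed one. Zhang, Granmo, Oommen and Jiao treated fixed step sizes through submartingales and the theory of regular functions, for an absorbing variant of the continuous algorithm [3] and for the discretized algorithm [4]. They also gave a finite time analysis of the latter [5].

We prove the main theorem of [1] (Theorem 3.1 there) and its discrete counterpart, with the necessary correction described in Section II-B. One short lemma replaces the counting of choices, the accuracy estimate and the passage to all instants. It rests on Hoeffding's lemma for a single random variable and on Ville's maximal inequality.

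These tools are classical, and so is their joint use to obtain bounds uniform in time; see [6]. Exponential supermartingales for adaptively chosen actions are familiar in bandit theory [7], as is the comparison of two estimates with the midpoint of their means [8]. The closest step in the work on pursuit is the bound in [2] on the moment generating function of the number of choices, which contains a factor like the one in (3.4) below. Our simplification is to obtain this factor in the reward supermartingale itself. The choice of step size and the final deterministic step come from [1], where the former is credited to Oommen and Lanctot [9].

Section II sets out the model and the statement to be proved. Sections III and IV treat the continuous and discretized algorithms. Section V compares the proof and the bounds with the earlier ones, and Section VI concludes.

## II. Problem Formulation

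### A. The Automaton and Its Environment

The automaton has actions $\alpha_1,\dots,\alpha_r$, with $r\ge2$. At instant $k=0,1,\dots$ it chooses an action $\alpha(k)$ and receives a reward $\beta(k)\in[0,M]$. Let $\mathcal F_k$ denote the history before this choice. Given $\mathcal F_k$, action $\alpha_i$ is chosen with probability $p_i(k)$. Given $\mathcal F_k$ and the choice of $\alpha_i$, the reward has mean $d_i$. The optimal action $\alpha_m$ is unique, and the *size* of the problem is

$$\theta=d_m-\max_{i\ne m}d_i\in(0,M].$$

Let $Y_i(k)$ be the number of choices of $\alpha_i$ before instant $k$, and $X_i(k)$ their total reward. The estimate of $d_i$ is $\hat d_i(k)=X_i(k)/Y_i(k)$ whenever $Y_i(k)>0$. The *leader* $\ell(k)$ is an index maximizing $\hat d_i(k)$, under any rule for ties.

The estimates are initialized by trying each action a fixed number of times. These trials may be included in $X_i(0)$ and $Y_i(0)$ or left out. We assume only that $Y_i(0)\ge0$ is fixed and that $X_i(0)$ is the sum of that many independent rewards of $\alpha_i$. The value of $\hat d_i(k)$ while $Y_i(k)=0$ plays no role. As in the analysis in [1], the iteration continues indefinitely.

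### B. The Finite Time Bound

For $\epsilon,\delta\in(0,1)$, the constants of [1, Theorem 3.1] are

$$N=\max\left\{6,\left\lceil\frac{2M^2}{\theta^2}\ln\frac4\delta\right\rceil\right\},\qquad \sigma=\frac{2r-1}{2r},$$

$$K'=\left\lceil\frac{2N}{\ln(1/\sigma)}\ln\left[\frac{N}{\ln(1/\sigma)}\,\frac1\sigma\left(\frac{2N}{\delta}\right)^{1/N}\right]\right\rceil,\qquad \mu^*=1-2^{-1/K'}.\tag{2.1}$$

We shall prove that the continuous algorithm, with any step size $0<\mu\le\mu^*$, satisfies

$$\operatorname{Prob}[p_m(k)>1-\epsilon]>1-\delta\quad\text{for all }k>K'+\left\lceil\frac{\ln(1/\epsilon)}{\ln(1/(1-\mu))}\right\rceil.\tag{2.2}$$

At $\mu=\mu^*$ this is exactly the number of iterations printed in [1]. The printed statement keeps $\mu^*$ in the denominator for all $\mu<\mu^*$. In that literal form it is false for every such $\mu$ (Remark 3.1). The condition used in the proof in [1] is $(1-\mu)^k<\epsilon$, which leads to (2.2).

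We use two standard facts.

*Hoeffding's lemma* [10]: If $\beta\in[0,M]$ has mean $d$, then $E\,e^{\lambda(\beta-d)}\le e^{\lambda^2M^2/8}$ for every real $\lambda$.

*Ville's inequality* [11], [6]: If $(Z(k))_{k\ge K}$ is a nonnegative supermartingale, then $\operatorname{Prob}[Z(k)\ge1\text{ for some }k\ge K]\le E\,Z(K)$.

## III. The Continuous Case

### A. Algorithm CPursuit

Fix $\mu\in(0,1)$. The algorithm starts from $p_i(0)=1/r$ and sets

$$p_i(k+1)=(1-\mu)\,p_i(k)+\mu\,I\{\ell(k)=i\},\qquad 1\le i\le r,\tag{3.1}$$

where $I$ denotes an indicator.

### B. Analysis of CPursuit

The following lemma is the only probabilistic step. It does not depend on the updating rule (3.1).

**Lemma 3.1:** Let $K$ be an integer with

$$K>\frac{6rM^2}{\theta^2}\ln\frac r\delta.\tag{3.2}$$

Suppose that, on every sample path, $p_i(k)\ge1/(2r)$ for all $i$ and all $k<K$. Then

$$\operatorname{Prob}[\ell(k)=m\text{ for all }k\ge K]>1-\delta.$$

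*Proof:* Put $c=d_m-\theta/2$. Let $\lambda_m=-2\theta/M^2$, and let $\lambda_i=2\theta/M^2$ for $i\ne m$. Define

$$Z_i(k)=\exp\{\lambda_i(X_i(k)-c\,Y_i(k))\},\qquad Z(k)=\sum_{i=1}^rZ_i(k).$$

If $Z(k)<1$, all $r$ exponents are negative. Then every $Y_i(k)$ is positive and $\hat d_i(k)<c<\hat d_m(k)$ for $i\ne m$, so $\ell(k)=m$.

Let $a=\theta^2/(2M^2)\le1/2$. For every $i$ we have $\lambda_i(d_i-c)\le-2a$ and $\lambda_i^2M^2/8=a$. By Hoeffding's lemma, a reward $\beta$ of action $\alpha_i$ satisfies, conditionally on the past,

$$E\,e^{\lambda_i(\beta-c)}\le e^{-a}\le\frac1{1+a}\le1-\frac{2a}3.\tag{3.3}$$

In particular, $E\,Z_i(0)\le1$. At instant $k$, the term $Z_i$ is multiplied by $e^{\lambda_i(\beta(k)-c)}$ if $\alpha_i$ is chosen, and is unchanged otherwise. Hence

$$E[Z_i(k+1)\mid\mathcal F_k]\le\left(1-\frac{2a}3\,p_i(k)\right)Z_i(k).\tag{3.4}$$

Thus $Z$ is a nonnegative supermartingale, and each of the first $K$ steps multiplies its mean by at most $1-a/(3r)$. By Ville's inequality and (3.2),

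$$\operatorname{Prob}[Z(k)\ge1\text{ for some }k\ge K]\le E\,Z(K)\le r\,e^{-aK/(3r)}<\delta.\qquad\square$$

**Theorem 3.1:** Let the integer $K$ satisfy (3.2), and run CPursuit with $0<\mu\le1-2^{-1/K}$. Then, with probability greater than $1-\delta$,

$$1-p_m(k)\le(1-\mu)^{k-K}\quad\text{for all }k\ge K.\tag{3.5}$$

The choice $K=K'$ satisfies (3.2). Consequently, (2.2) holds for all $\epsilon,\delta\in(0,1)$ and all $0<\mu\le\mu^*$.

*Proof:* For $k\le K$, (3.1) gives $p_i(k)\ge(1-\mu)^K/r\ge1/(2r)$. By Lemma 3.1, with probability greater than $1-\delta$ we have $\ell(k)=m$ for all $k\ge K$. On this event, $1-p_m(k+1)=(1-\mu)(1-p_m(k))$ for $k\ge K$, which proves (3.5).

It remains to check $K'$. Since $\ln(1/\sigma)\le1/(2r-1)\le2/(3r)$ and $N\ge6$,

$$\frac N{\ln(1/\sigma)}\ge\frac{3rN}2>er.$$

The other two factors in the square bracket of (2.1) exceed one. Using $\ln(4/\delta)>1$, we get

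$$K'\ge3rN(1+\ln r)\ge\frac{6rM^2}{\theta^2}\,(1+\ln r)\ln\frac4\delta>\frac{6rM^2}{\theta^2}\ln\frac r\delta.$$

So (3.5) applies with $K=K'$, and its right side is less than $\epsilon$ for every $k$ in (2.2). $\square$

**Remark 3.1:** The dependence on $\mu$ in (2.2) cannot be removed. On every sample path, (3.1) gives

$$1-p_m(k)\ge(1-1/r)(1-\mu)^k\ge\tfrac12(1-\mu)^k.$$

Fix any $0<\mu<\mu^*$ and put $s=\ln(1-\mu)/\ln(1-\mu^*)\in(0,1)$. The first instant covered by the printed bound is

$$k=K'+1+\left\lceil\frac{\ln(1/\epsilon)}{\ln(1/(1-\mu^*))}\right\rceil,$$

and there $1-p_m(k)\ge\frac12(1-\mu)^{K'+2}\epsilon^s$. Neither $K'$ nor $s$ depends on $\epsilon$, so this exceeds $\epsilon$ when $\epsilon$ is small. The event $p_m(k)>1-\epsilon$ then has probability zero.

## IV. The Discrete Case

### A. Algorithm DPursuit

Fix a positive integer $n_L$, the resolution, and put $\tau=1/(rn_L)$. The algorithm starts from $p_i(0)=1/r$ and sets

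$$p_i(k+1)=\max\{p_i(k)-\tau,0\},\qquad i\ne\ell(k).\tag{4.1}$$

The leader receives the remaining probability.

### B. Analysis of DPursuit

**Theorem 4.1:** Let the integer $K$ satisfy (3.2), for instance $K=K'$, and run DPursuit with $n_L\ge2K$. Then, with probability greater than $1-\delta$,

$$1-p_m(k)\le\max\{1-(k-K)\tau,\,0\}\quad\text{for all }k\ge K.\tag{4.2}$$

In particular, $\operatorname{Prob}[p_m(k)>1-\epsilon]>1-\delta$ for all $k>K+\lceil rn_L(1-\epsilon)\rceil$.

*Proof:* No action probability falls by more than $\tau$ in one step. Hence $p_i(k)\ge1/r-K\tau\ge1/(2r)$ for $k\le K$, and Lemma 3.1 applies. Whenever $\ell(k)=m$, either some $p_i$ with $i\ne m$ falls by $\tau$ or all of them become zero, and none of them increases. Thus $1-p_m(k+1)\le\max\{1-p_m(k)-\tau,0\}$. On the event of the lemma, (4.2) follows by induction. $\square$

**Remark 4.1:** With $K=K'$ this is [1, Theorem 4.1], except that the number of iterations involves the actual resolution $n_L$ in place of its lower limit $N_L^*=2K'$. This correction is also necessary. On every path $1-p_m(k)\ge1/r-k/(rn_L)$, so for $\epsilon<1/r$ no fixed $k$ works for all large $n_L$.

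## V. Discussion

The arguments of [1] and [2] pass through the distribution of $Y_i(k)$, and then apply a concentration inequality given information about $Y_i(k)$. This is delicate, because the number of choices depends on the rewards being averaged. It also leaves the passage to all instants as a separate task.

Inequality (3.4) avoids both difficulties. Before instant $K$, the lower bound on $p_i(k)$ makes it a strict contraction. After instant $K$, we use only that its factor is at most one. The probabilities of the inferior actions may therefore decay arbitrarily fast, which is why the step size can stay fixed.

The proof also gives smaller constants. With $H=rM^2/\theta^2$, condition (3.2) asks for about $6H\ln(r/\delta)$ steps, whereas $K'$ has order $H\ln(4/\delta)\,\ln\big(H\ln(4/\delta)\big)$.

*Numerical Results:* Take $r=2$, $M=1$ and $\epsilon=\delta=0.1$. Let $K$ be the least integer satisfying (3.2), with $\mu=1-2^{-1/K}$ and $n_L=2K$. Our iteration bounds are then $K+\lceil K\log_2 10\rceil$ for CPursuit and $K+\lceil3.6K\rceil$ for DPursuit. Table I sets them beside the values in [1, Table II].

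TABLE I

| $\theta$ | $K$ | CPursuit, here | CPursuit, [1] | DPursuit, here | DPursuit, [1] |
|---|---|---|---|---|---|
| 0.5 | 144 | 623 | 4551 | 663 | 4843 |
| 0.4 | 225 | 973 | 7616 | 1035 | 8105 |
| 0.3 | 400 | 1729 | 14858 | 1840 | 15814 |
| 0.2 | 899 | 3886 | 37555 | 4136 | 39969 |

## VI. Conclusion

The finite time bounds of [1], with the learning parameter entered correctly, follow from the one-step inequality (3.4) and Ville's inequality. The conclusion holds at all later instants on a single event of probability greater than $1-\delta$, and on that event $p_m(k)\to1$. Lemma 3.1 uses only an initial lower bound on the action probabilities. It therefore applies to any estimator algorithm that ranks actions by their average rewards and keeps that bound.

## References

[1] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, no. 4, pp. 590–598, 1996.

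[2] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, no. 3, pp. 795–805, 2012.

[3] X. Zhang, O.-C. Granmo, B. J. Oommen, and L. Jiao, "A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions," *Appl. Intell.*, vol. 41, no. 3, pp. 974–985, 2014.

[4] X. Zhang, B. J. Oommen, O.-C. Granmo, and L. Jiao, "A formal proof of the ε-optimality of discretized pursuit algorithms," *Appl. Intell.*, 2015, doi:10.1007/s10489-015-0670-1.

[5] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 1, pp. 284–294, 2020.

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, pp. 257–317, 2020.

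[7] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *Proc. 24th Conf. Learning Theory*, 2011, pp. 359–376.

[8] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, pp. 235–256, 2002.

[9] B. J. Oommen and J. K. Lanctot, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Stat. Assoc.*, vol. 58, pp. 13–30, 1963.

[11] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.
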